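\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\dd{{\rm d}}
\def\sg{{\rm s}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Turnpikes, Cycles and Sunspots in Mean Field Games\\ with a Scalar Volterra Interaction: Exact Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study undiscounted large population games in which the players pay a price that is a linear Volterra functional of their scalar average output. We ask for which memory kernels the equilibria settle down over long horizons. The kernel is integrable, with a mildly decaying Fourier transform. The players may be nonlinear and nonconvex, but they are time-invariant, have bounded moments and forget their past. First, if the instantaneous congestion exceeds a threshold determined by the kernel alone, then every decentralized open-loop $\epsilon$-Nash equilibrium satisfies a mean-square turnpike estimate, uniformly in the horizon and the number of players. This threshold is given by O'Shea--Zames--Falb multipliers and can lie strictly below the monotonicity threshold. Second, if the players also see a payoff-irrelevant public signal, the same holds above a second threshold, given by one-sided multipliers. Third, both thresholds are exact. At every positive congestion level below them, the estimate fails for some linear Volterra system with quadratic cost and an interval control constraint. The two thresholds can differ, so a kernel may exclude deterministic cycles for every population and still support sunspot fluctuations.
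\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} describe many small players who interact through an average. The interaction often has memory: production takes time, and congestion and advertising persist. Huang, Li and Wang \cite{HLW} introduced such games for stochastic Volterra systems. They derived a Fredholm equation for the mean field and obtained decentralized $\epsilon$-Nash equilibria, under smallness conditions that limit the horizon. They concluded by proposing Volterra kernels in the cost, and consistency conditions that reflect the delays. Later work treats linear-quadratic games with nonnegative definite kernels \cite{ANV}, and multiplicative noise on short horizons or under a monotonicity condition \cite{FMP}.

On long horizons the basic question is whether equilibria stay near a steady state, which is called the turnpike property. For games without memory it is known under monotonicity \cite{CLLP}, mild non-monotonicity \cite{CP}, weak interaction \cite{CCDE} and displacement monotonicity \cite{CZ}. For potential games see \cite{Ho,Ma}. Memory fits these hypotheses poorly. A causal convolution is not symmetric, so it does not derive from a potential. It is also easily non-monotone, even if past output only ever raises the price. And a delayed reaction is a classical cause of cycles.

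We determine which kernels can cause them. Player $i$ has an output $y_i$ and a running cost $L_i$, and minimizes
\begin{equation}\label{cost}
\mathcal J_i=\E\int_0^T\big[L_i(t)+p^N(t)y_i(t)\big]dt,\qquad
p^N(t)=\alpha y^N(t)+\int_0^tk(t-s)y^N(s)ds,
\end{equation}
where $y^N=\frac1N\sum_jy_j$. Put $\lambda=\alpha+\beta$, where $\beta\ge0$ measures the convexity of a player's own cost in its output. The value $\beta=0$ is always allowed. The game of \cite{HLW}, with stable convolution kernels and bounded controls, reduces to this form (Section 4.2).

Let $\lambda_\dd$ be the infimum of the $\lambda>0$ for which
\[
\re\big[\Psi(\xi)(\lambda+\widehat k(\xi))\big]>0,\qquad \xi\in\R,
\]
holds with $\Psi$ the characteristic exponent of some killed L\'evy process. Define $\lambda_\sg$ in the same way, using only increasing processes. The choice $\Psi=1$ gives the monotonicity threshold $\lambda_{\rm m}=\sup_\xi(-\re\widehat k(\xi))$. Hence $\lambda_\dd\le\lambda_\sg\le\lambda_{\rm m}$. Under the assumptions of Section 2, our results are as follows.

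\begin{enumerate}
\item If $\lambda>\lambda_\dd$, all decentralized $\epsilon$-Nash equilibria of every population satisfy a turnpike estimate. If $\lambda>\lambda_\sg$, this remains true when the players may use an arbitrary public signal (Theorem \ref{T1}).
\item Suppose $\lambda>0$ and $\lambda+\int k\ge0$. If $\lambda<\lambda_\dd$, some population has a nonconstant periodic profile whose Nash error per unit time vanishes as $N,T\to\infty$. If $\lambda<\lambda_\sg$, some population has a persistently fluctuating profile with the same property, which may use a public signal (Theorem \ref{T2}). If $\lambda+\int k<0$, there can be several steady states (Remark \ref{R1}).
\item Every nonnegative nonincreasing kernel has $\lambda_\dd=0$, however strong it is. The kernel $te^{-t}$ has $\lambda_\dd<\lambda_\sg<\lambda_{\rm m}$ (Theorem \ref{T5}).
\end{enumerate}

The mechanism behind the first result is simple. A player can always carry out its plan a little earlier or a little later. In equilibrium neither change is profitable, and this gives a family of quadratic inequalities for the mean field, whatever the player's dynamics. A plan that depends on a public signal can be postponed but not advanced. This is why there are two thresholds.

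The frequency condition defining $\lambda_\dd$ is not new. It is the criterion of O'Shea \cite{OS} and Zames and Falb \cite{ZF} for feedback loops with a monotone static nonlinearity. Its dual description by measures on the frequency axis is also familiar there; see \cite{ZCH} and its references. Necessity has been studied for dynamic uncertainties \cite{KS}, at single frequencies \cite{SC}, and in discrete time after lifting to high dimension \cite{KhS}. The last paper, the closest to our converse, builds nonlinearities with arbitrarily large closed-loop gain from dual solutions. For scalar discrete-time loops the criterion is not necessary \cite{Kh}.

What we add is the application to optimizing players, the meaning of one-sided multipliers, and the converse. For the converse one fixed population has to oscillate forever, so approximate dual solutions do not suffice. Lemma \ref{L3} produces exact ones. It rests on the fact that the real part of a L\'evy exponent, unless identically zero, vanishes only on a lattice. Equilibria driven by an irrelevant signal are called sunspot equilibria in economics, where their relation to cycles is a classical topic \cite{AG}. They correspond to the weak mean field equilibria of \cite{La}.

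The paper is organized as follows. Section 2 formulates the game. Section 3 treats the frequency condition and proves the two main theorems. Section 4 discusses special cases, and Section 5 concludes.

\section{Problem formulation}

Functions on $[0,\infty)$ are extended by zero. We write $\widehat k(\xi)=\int e^{-i\xi t}k(t)dt$ and $\check c(t)=c(-t)$. The horizon satisfies $T\ge1$, and $C$ denotes constants independent of $N$, $T$ and $\epsilon$. Throughout, $\alpha\in\R$ and the real kernel $k$ satisfies
\begin{itemize}
\item[(K)] $k\in L^1(0,\infty)$, and $\widehat k(\xi)=O(|\xi|^{-\tau})$ at infinity for some $\tau\in(0,1)$.
\end{itemize}
Integrable kernels of bounded variation qualify, as does $t^{\tau-1}e^{-t}$. Set
\[
\Lambda_T=1+\int_0^\infty(t\wedge T)|k(t)|dt .
\]
Then $\Lambda_T=o(T)$, and $\Lambda_T$ is bounded if $k$ has a finite first moment.

Player $i$ owns a Brownian motion $W_i$ and a uniform random variable $\zeta_i$, known at time $0$ and used for randomization. A \emph{public signal} is an arbitrary filtered probability space $(\Omega_0,\mathcal G,(\mathcal G_t),\mathbb P_0)$. All these objects are independent, and we work on their product with uncompleted filtrations.

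Controls are defined on $[0,\infty)$ and take values in a Borel subset $U$ of a Euclidean space. A control of player $i$ is \emph{decentralized}, or of class $\dd$, if it is progressively measurable for the filtration of $(\zeta_i,W_i)$. It is of class $\sg$ if it may also use $(\mathcal G_t)$. Freezing $\omega_0\in\Omega_0$ turns a control of class $\sg$ into one of class $\dd$. The symbol $\star$ stands for either class.

A \emph{population} is a rule, common to all players, that gives the real numbers $y(t)$ and $L(t)$ as measurable functionals of $t$ and of the player's own control and Brownian path on $[0,t]$. The \emph{mean path} of a control $u$ is obtained by integrating out the private data:
\[
A^u(t)=(m^u(t),l^u(t))=\E\big[(y(t),L(t))\mid\mathcal G\big].
\]
By randomization, the mean paths of each class form a convex set. We assume that, for some constants $C_0$ and $\beta\ge0$, the following hold.
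\begin{itemize}
\item[(H1)] $\E[y(t)^2+|L(t)|]\le C_0$ for all $t$ and all decentralized controls.
\item[(H2)] For decentralized $u,v$ and $s,h\ge0$, there is a decentralized $w$, equal to $u$ on $[0,s)$, with
\[
\int_s^\infty|A^w(t)-A^v(t-s+h)|dt\le C_0 .
\]
For $h=0$ the same holds within class $\sg$, the bound being valid for every $\omega_0$.
\item[(H3)] For $u,v$ of class $\star$ and $\theta\in(0,1)$, there is $w$ of class $\star$ with $m^w=(1-\theta)m^u+\theta m^v$ and
\[
l^w\le(1-\theta)l^u+\theta l^v-\tfrac\beta2\theta(1-\theta)(m^u-m^v)^2 .
\]
\end{itemize}
Assumption (H2) expresses time invariance and fading memory: at time $s$ a player can switch to any plan, at a bounded total error. Assumption (H3) is automatic for $\beta=0$.

There are two main examples. The first is the stochastic Volterra system
\begin{equation}\label{volt}
z(t)=\varphi(t)+\int_0^tc(t-s)u(s)ds+\int_0^t\sigma(t-s)dW(s).
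\end{equation}
The second is the controlled diffusion
\begin{equation}\label{torus}
dz(t)=u(t)dt+dW(t)\quad\text{on the torus }\mathbb T^d,\qquad z(0)=z_0 .
\end{equation}
In both, $y=g(z)$ and $L=F(z,u)$. The conditions needed are given in Section 4.1.

\begin{definition}
Controls $u_1,\dots,u_N$ of class $\star$ form an \emph{$\epsilon$-Nash equilibrium of class $\star$} if $\mathcal J_i(u_i,u_{-i})\le\mathcal J_i(v,u_{-i})+\epsilon$ for every $i$ and every control $v$ of class $\star$.
\end{definition}

The profile need not be symmetric. Note that $\epsilon$ is the total error over $[0,T]$.

\section{Frequency condition and asymptotic equilibrium analysis}

\subsection{Frequency condition}

The admissible time shifts are $\mathbb H_\dd=\R$ and $\mathbb H_\sg=[0,\infty)$. Let $\mathcal L_\dd$ consist of the functions
\[
\Psi(\xi)=a_0+ia_1\xi+a_2\xi^2+\int_{\R\setminus\{0\}}\Big(1-e^{i\xi h}+\frac{i\xi h}{1+h^2}\Big)\Pi(dh),
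\]
where $a_0,a_2\ge0$, $a_1\in\R$, $\Pi\ge0$ and $\int(h^2\wedge1)\Pi(dh)<\infty$. Let $\mathcal L_\sg\subset\mathcal L_\dd$ consist of the functions
\[
\Psi(\xi)=a_0-ia_1\xi+\int_{(0,\infty)}(1-e^{i\xi h})\Pi(dh),
\]
where $a_0,a_1\ge0$, $\Pi\ge0$ and $\int(h\wedge1)\Pi(dh)<\infty$. Always $\re\Psi\ge0$. With $H_\lambda=\lambda+\widehat k$, define
\begin{equation}\label{thr}
\lambda_\star=\lambda_\star(k)=\inf\big\{\lambda>0:\ \re[\Psi H_\lambda]>0\text{ on }\R\text{ for some }\Psi\in\mathcal L_\star\big\}.
\end{equation}
A \emph{certificate at level $\lambda$} is a nonzero, finite, even, positive measure $\nu$ on $\R$ for which the real function
\begin{equation}\label{phi}
\phi(h)=\int H_\lambda(\xi)e^{i\xi h}\nu(d\xi)
\end{equation}
satisfies $\phi(0)\le0$, and $\phi(0)\le\phi(h)$ for all $h\in\mathbb H_\star$.

We shall use the following form of the Hahn--Banach theorem. If a convex set of continuous functions on a compact metric space contains no strictly positive function, then some probability measure gives each of them a nonpositive integral.

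\begin{lemma}\label{L1}
Let $\lambda>0$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] There is a continuous $\mu\ge0$, with compact support in $\mathbb H_\star$ and $\int\mu<1$, such that $M_\mu(\xi)=1-\int e^{i\xi h}\mu(h)dh$ satisfies $\inf_\R\re[M_\mu H_\lambda]>0$.
\item[(ii)] There is a certificate at level $\lambda$.
\end{itemize}
Case (i) holds if and only if $\lambda>\lambda_\star$. Every certificate satisfies
\begin{equation}\label{weak}
\int\re[\Psi H_\lambda]d\nu\le0,\qquad\Psi\in\mathcal L_\star ,
\end{equation}
and for $\star=\dd$ it has a finite second moment.
\end{lemma}

\begin{proof}
Suppose (i) fails. The functions $\re[M_\mu H_\lambda]$ are even and continuous on $\R\cup\{\infty\}$, and they equal $\lambda$ at $\infty$. They form a convex set, so some even probability measure gives each of them a nonpositive integral. Since $\lambda>0$, its restriction $\nu$ to $\R$ is nonzero, and $\phi(0)\le\int\phi\mu$ for every admissible $\mu$. Taking $\mu=0$ and $\mu\to\delta_h$ shows that $\nu$ is a certificate.

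Now let $\nu$ be any certificate. By definition, \eqref{weak} holds whenever $\Psi=a_0+\int(1-e^{i\xi h})\Pi(dh)$ with $\Pi$ a finite measure on $\mathbb H_\star$. Call such $\Psi$ elementary.

For $\star=\dd$, use the elementary functions $n^2(1-\cos(\xi/n))$. They are locally bounded uniformly in $n$, and $\re H_\lambda\ge\lambda/2$ for large $|\xi|$. Fatou's lemma gives $\int\xi^2d\nu<\infty$. Hence $\phi\in C^2$, $\phi'(0)=0$ and $\phi''(0)\ge0$. By Fubini's theorem,
\[
\int\Psi H_\lambda d\nu=a_0\phi(0)-a_2\phi''(0)+\int(\phi(0)-\phi(h))\Pi(dh)\le0 .
\]

For $\star=\sg$, the function $(z/(1+z/n))^{1-\tau}$ is a bounded composition of Bernstein functions, hence a bounded Bernstein function \cite{SSV}. Its value $\Phi_n(\xi)$ at $z=-i\xi$ is therefore elementary. Since $|\arg\Phi_n|\le(1-\tau)\pi/2$ and $H_\lambda\to\lambda$, we have $\re[\Phi_nH_\lambda]\ge|\Phi_n|/C$ outside a fixed compact set. Fatou's lemma gives $\int|\xi|^{1-\tau}d\nu<\infty$, so $\int|\xi\widehat k|d\nu<\infty$ by (K). Any $\Psi\in\mathcal L_\sg$ is the pointwise limit of the elementary functions
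\[
\Psi_n=a_0+a_1n(1-e^{i\xi/n})+\int_{h>1/n}(1-e^{i\xi h})\Pi(dh),
\]
and $\re[\Psi_nH_\lambda]\ge-C(1+|\xi|)|\widehat k|$. A second use of Fatou's lemma gives \eqref{weak}.

As $M_\mu\in\mathcal L_\star$, \eqref{weak} shows that (i) and (ii) exclude each other. If $\lambda>\lambda_\star$, then $\re[\Psi H_\lambda]>0$ for some $\Psi\in\mathcal L_\star$, so (ii) fails. Conversely, (i) persists when $\lambda$ is slightly decreased, so it implies $\lambda>\lambda_\star$.
\end{proof}

\subsection{Asymptotic equilibrium analysis above the threshold}

We first construct the steady state.

\begin{lemma}\label{L2}
Assume (H1) and (H2). There is $(\bar m,\bar l)\in\R^2$ with the following properties, where $\bar p=(\alpha+\int k)\bar m$. For every $T$, some decentralized $\bar u$ satisfies $\int_0^T|A^{\bar u}-(\bar m,\bar l)|dt\le C$. Every decentralized $u$ satisfies
\[
\int_0^T(l^u+\bar pm^u)dt\ge T(\bar l+\bar p\bar m)-C .
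\]
\end{lemma}

\begin{proof}
Let $\mathcal N_T\subset L^1(0,T;\R^2)$ be the closed convex set of functions at distance at most $C_0$ from the decentralized mean paths. Let $\mathcal S$ be the set of constants that belong to every $\mathcal N_T$. It is convex and compact.

Suppose $T_n\to\infty$ and $T_n^{-1}\int_0^{T_n}A^{u_n}dt\to B$. By (H2) with $s=0$, each translate $A^{u_n}(\cdot+h)$, $h\ge0$, lies in $\mathcal N_T$. So does the average of these translates over $h\in[0,T_n]$, which tends to $B$ uniformly on $[0,T]$. Thus $B\in\mathcal S$. In particular $\mathcal S$ is nonempty.

Given $u$, use (H2) to restart it at times $T,2T,\dots,(n-1)T$, and let $n\to\infty$ along a subsequence. The previous paragraph shows that $T^{-1}\int_0^TA^udt$ is within $C_0/T$ of $\mathcal S$.

Finally, Kakutani's theorem gives a point $(\bar m,\bar l)\in\mathcal S$ that minimizes $l+(\alpha+\int k)\bar m\,m$ over $(m,l)\in\mathcal S$. Both assertions follow.
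\end{proof}

We can now prove the first main result.

\begin{theorem}\label{T1}
Assume (K), (H1)--(H3) and $\alpha+\beta>\lambda_\star$. There are constants $\bar m$ and $C$ such that, for all $N$, $T\ge1$, $\epsilon\ge0$ and every public signal, every $\epsilon$-Nash equilibrium of class $\star$ satisfies
\begin{equation}\label{turn}
\frac1T\,\E\int_0^T|y^N(t)-\bar m|^2dt\le C\Big(\frac{\Lambda_T+\epsilon}{T}+\frac1N\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one player.} Write $Kx=\alpha x+k*x$, $m=\frac1N\sum_im^{u_i}$ and $p=Km$. Both $m$ and $p$ are bounded, by (H1). For a bounded $\mathcal G$-measurable price path $\pi$, put
\[
I_\pi(v)=\E\int_0^T(l^v+\pi m^v)dt .
\]
The players are independent given $\mathcal G$. Therefore
\begin{equation}\label{red}
|\mathcal J_i(v,u_{-i})-I_p(v)|\le CT/N,\qquad \E\int_0^T|y^N-m|^2dt\le CT/N .
\end{equation}
Let $u$ be the control that picks one of the rules $u_1,\dots,u_N$ uniformly at random. Then $m^u=m$, and $u$ minimizes $I_p$ in its class up to $\epsilon'=\epsilon+CT/N$.

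Fix $\theta\in(0,1)$ so that $\beta'=(1-\theta)\beta$ satisfies $\lambda':=\alpha+\beta'>\lambda_\star$. If a control $w$ minimizes $I_\pi$ up to an error $e$, then comparison with the control in (H3) gives, for every $v$ in the class,
\begin{equation}\label{gap}
I_\pi(w)-I_\pi(v)+\frac{\beta'}2\,\E\int_0^T(m^w-m^v)^2dt\le e/\theta .
\end{equation}

Take $\bar m$ and $\bar p$ from Lemma \ref{L2}. Let $n=(m-\bar m)1_{[0,T]}$ and $n_h=n(\cdot-h)$. Brackets and norms below refer to $L^2(\R)$. On $[0,T]$ we have $p(t)=\bar p+Kn(t)-\bar m\int_t^\infty k$, so
\begin{equation}\label{price}
\int_0^T|p-\bar p-Kn|dt\le C\Lambda_T .
\end{equation}

\emph{Step 2: shifting the plan.} Take $\mu$ from Lemma \ref{L1} at level $\lambda'$, and let $h$ lie in its support. If $h\ge0$, use (H2) to restart $u$ at time $h$. If $h<0$, then $\star=\dd$, and we use (H2) with $s=0$ and offset $|h|$. In either case we obtain a control $v$ of class $\star$ with
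\[
\Big|\int_0^T(l^u-l^v)dt\Big|+\int_0^T|(m^u-m^v)-(n-n_h)|dt\le C .
\]
The bounded function $n-n_h$ has integral zero, and outside $[0,T]$ it is supported on a set of measure at most $|h|$. Also $\frac12\|n-n_h\|^2=\langle n,n-n_h\rangle$. Hence \eqref{gap} and \eqref{price} give
\begin{equation}\label{shift}
\E\langle(K+\beta')n,\,n-n_h\rangle\le C(\Lambda_T+\epsilon').
\end{equation}

\emph{Step 3: comparison with the steady state.} By Lemma \ref{L2}, applied for each frozen $\omega_0$, the control $\bar u$ minimizes $I_{\bar p}$ in class $\star$ up to a constant. Apply \eqref{gap} with $(\pi,w,v)=(p,u,\bar u)$ and with $(\pi,w,v)=(\bar p,\bar u,u)$, and add. The running costs cancel, leaving
\[
\E\int_0^T\big[(p-\bar p)n+\beta'n^2\big]dt\le C(1+\epsilon').
\]
By \eqref{price},
\begin{equation}\label{steady}
\E\langle(K+\beta')n,n\rangle\le C(\Lambda_T+\epsilon').
\end{equation}

\emph{Step 4: conclusion.} Integrate \eqref{shift} against $\mu(h)dh$, and add $1-\int\mu$ times \eqref{steady}. By Plancherel's theorem,
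\[
\frac1{2\pi}\,\E\int\re[M_\mu H_{\lambda'}]\,|\widehat n|^2d\xi\le C(\Lambda_T+\epsilon').
\]
The weight has a positive lower bound, so $\E\|n\|^2\le C(\Lambda_T+\epsilon')$. Together with \eqref{red}, this gives \eqref{turn}.
\end{proof}

\subsection{Persistent fluctuations below the threshold}

In this subsection $\lambda=\alpha+\beta$ and $H=H_\lambda$. A general certificate need be neither periodic nor decaying in $h$, and we first replace it by something more regular.

Let $\mathcal R$ be the convex cone of real even $r\in C_c^\infty(\R)$ with $\widehat r\ge0$. For $r\in\mathcal R$ set $\phi_r=\lambda r+k*r$. This is the function \eqref{phi} for the measure $\widehat r\,d\xi/2\pi$. If $r$ is supported in $[-S,S]$, then
\begin{equation}\label{tail}
|\phi_r(h)|+|\phi_r'(h)|+|\phi_r''(h)|\le C\int_{h-S}^{h+S}|k(t)|dt,\qquad |h|\ge S .
\end{equation}
In particular, $\phi_r$ vanishes on $(-\infty,-S]$.

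\begin{lemma}\label{L3}
Suppose $0<\lambda<\lambda_\star$ and $H(0)\ge0$. Then at least one of the following holds.
\begin{itemize}
\item[(A)] $H(\xi_0)$ is real and negative for some $\xi_0>0$.
\item[(B)] There are $0<\delta_0<P/2$ and finitely supported even positive measures $\nu_0,\nu_1$ on $\frac{2\pi}P\mathbb Z$ whose functions \eqref{phi} satisfy $\phi_0'(0)<0<\phi_1'(0)$ and, for $j=0,1$,
\[
\phi_j''>0\ \text{ on }[-\delta_0,\delta_0],\qquad \phi_j(h)>\phi_j(0)\ \text{ for }\delta_0/2\le|h|\le P/2 .
\]
\item[(C)] $\star=\sg$, and some $r\in\mathcal R$ has $\phi_r(0)<0$, $\phi_r'(0)>0$, and $\phi_r(h)>\phi_r(0)$ for all $h>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that (B) and (C) fail. In Steps 1 and 2 we find a nonzero $\Psi\in\mathcal L_\star$ with
\begin{equation}\label{semi}
\re[\Psi H]\ge0\quad\text{on }\R .
\end{equation}
It suffices to obtain $\int\re[\Psi H]\widehat r\,d\xi\ge0$ for all $r\in\mathcal R$. Indeed, replacing a nonzero $r$ by $r(h/n)\cos\xi_0h$ and letting $n\to\infty$ concentrates $\widehat r$ at $\pm\xi_0$, and $\re[\Psi H]$ is even, continuous and of polynomial growth.

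\emph{Step 1: $\star=\sg$.} The function $Q_r(h)=\frac{1+h}h(\phi_r(h)-\phi_r(0))$ extends continuously to $[0,\infty]$, with end values $\phi_r'(0)$ and $-\phi_r(0)$. Since (C) fails, no $Q_r$ is strictly positive. So there is a probability measure $\varpi$ with $\int Q_rd\varpi\le0$ for all $r$. We have $\int Q_rd\varpi=-\frac1{2\pi}\int\Psi H\widehat r\,d\xi$, where
\[
\Psi(\xi)=\varpi\{\infty\}-i\varpi\{0\}\xi+\int_{(0,\infty)}(1-e^{i\xi h})\frac{1+h}h\varpi(dh).
\]
This $\Psi$ satisfies \eqref{semi}.

\emph{Step 2: $\star=\dd$.} If $\xi\im H(\xi)$ does not take both signs, one of $\Psi=\pm i\xi$ satisfies \eqref{semi}. Otherwise $\phi_r'(0)=-\frac1{2\pi}\int\xi\im H\,\widehat r\,d\xi$ takes both signs on $\mathcal R$. Now put
\[
Q_r(h)=\frac{1+h^2}{h^2}\Big(\phi_r(h)-\phi_r(0)-\frac{h\phi_r'(0)}{1+h^2}\Big).
\]
This function is continuous on $\R\cup\{\infty\}$, with values $\phi_r''(0)/2$ at $0$ and $-\phi_r(0)$ at $\infty$.

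Suppose that some $r$ has $\phi_r'(0)=0$ and $Q_r>0$. For small $\delta_0$ we then have $\phi_r''>0$ on $[-\delta_0,\delta_0]$ and $\inf_{|h|\ge\delta_0/2}\phi_r>\phi_r(0)$. Adding small elements of $\mathcal R$ gives $r_0,r_1$ with the same two properties and with $\phi_{r_0}'(0)<0<\phi_{r_1}'(0)$. By \eqref{tail}, for large $P$ the periodizations $\sum_n\phi_{r_j}(\cdot+nP)$ satisfy the inequalities in (B). By Poisson summation they come from the measures with mass $\widehat r_j(\xi)/P$ at each $\xi\in\frac{2\pi}P\mathbb Z$. Their Fourier series converge in $C^2$, so truncation gives (B), a contradiction.

Hence there is a probability measure $\varpi$ such that $\Gamma(r)=\int Q_rd\varpi\le0$ whenever $\phi_r'(0)=0$. If $\phi'_{r_\pm}(0)=\pm1$, then $\Gamma(r_+)\le-\Gamma(r_-)$. Choose $a_1$ between the supremum of the left side and the infimum of the right side. Then $\Gamma(r)\le a_1\phi_r'(0)$ for all $r\in\mathcal R$. This gives \eqref{semi} for the nonzero $\Psi\in\mathcal L_\dd$ with this $a_1$ and with
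\[
a_0=\varpi\{\infty\},\qquad a_2=\tfrac12\varpi\{0\},\qquad \Pi(dh)=\frac{1+h^2}{h^2}\varpi(dh).
\]

\emph{Step 3: the certificate lies on a lattice.} Fix $\lambda'\in(\lambda,\lambda_\star)$ and a certificate $\nu$ at level $\lambda'$. By \eqref{weak},
\[
\int\big(\re[\Psi H]+(\lambda'-\lambda)\re\Psi\big)d\nu\le0 .
\]
Both terms are nonnegative, so both vanish $\nu$-a.e.

If $H$ is real $\nu$-a.e., then $\int H_{\lambda'}d\nu\le0$ gives a point where $H<0$. That point is not $0$, so (A) holds. This covers the case $\re\Psi\equiv0$, because $\Psi$ is then a nonzero multiple of $i\xi$.

Suppose then that $H$ is not real $\nu$-a.e. Then $\re\Psi=a_0+a_2\xi^2+\int(1-\cos\xi h)\Pi(dh)$ is not identically zero, so its zero set is contained in a lattice. Thus $r_\nu(h)=\int\cos(\xi h)\,\nu(d\xi)$ is periodic. It is nonconstant, since $\nu$ is not carried by $\{0\}$. Let $P$ be its least period. Then $\nu$ is carried by $\frac{2\pi}P\mathbb Z$, and $r_\nu(h)<r_\nu(0)$ for $h\notin P\mathbb Z$.

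By periodicity $\nu$ is also a certificate for the class $\dd$, so it has a finite second moment. Its function $\phi$ at level $\lambda$ satisfies
\[
\phi(h)-\phi(0)\ge(\lambda'-\lambda)(r_\nu(0)-r_\nu(h)),\qquad h\in\R .
\]
So $0$ is the only minimum point of $\phi$ modulo $P$, and $\phi''(0)>0$. Moreover $\int\xi\im H\,d\nu=-\phi'(0)=0$, so $\xi\im H$ takes both signs on the support of $\nu$. Add a small mass at a pair $\pm\xi$ of the first sign, or of the second, and truncate. This gives (B), a contradiction.
\end{proof}

Next we turn each alternative into an exact solution of an optimality condition.

\begin{lemma}\label{L4}
Under the hypotheses of Lemma \ref{L3}, there are a real $c\in C_c^\infty(0,\infty)$, numbers $R>0$ and $\kappa$, a compact interval $U$, a public signal, and a $U$-valued $(\mathcal G_t)$-progressive process $u$ on $\R$ with the following property. For $r=c*\check c$ and $w=\phi_r*u$,
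\begin{equation}\label{VI}
\big(Ru(t)+\kappa+\E[w(t)\mid\mathcal G_t]\big)(v-u(t))\ge0,\qquad v\in U,\ t\ge0 .
\end{equation}
In cases (A) and (B), $u$ is deterministic and periodic, and $c*u$ is nonconstant. In case (C), $\liminf_{T\to\infty}T^{-1}\int_0^T\operatorname{Var}(c*u(t))dt>0$.
\end{lemma}

\begin{proof}
\emph{Case (A).} Choose $c$ with $\widehat c(\xi_0)\ne0$. Take $u=\cos\xi_0t$, $U=[-1,1]$, $\kappa=0$ and $R=-H(\xi_0)|\widehat c(\xi_0)|^2$. Then $w=-Ru$.

\emph{Case (B).} For small $\delta<\delta_0/2$ there is $b>0$ with the following property. For every probability density $g$ on $[-\delta,\delta]$, the functions $w_j=\phi_j*g$ satisfy $w_0'(0)\le-b$, $w_1'(0)\ge b$ and
\[
w_j''\ge b\ \text{ on }[-\delta_0/2,\delta_0/2],\qquad w_j(h)\ge w_j(0)+b\ \text{ for }\delta_0/2\le|h|\le P/2 .
\]
There is a unique $s\in(0,1)$ for which $w=(1-s)w_0+sw_1$ has $w'(0)=0$. Then $h^2/C\le w(h)-w(0)\le Ch^2$ on $[-P/2,P/2]$, uniformly in $g$. Let $\kappa$ be the unique number with
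\[
\int_{-P/2}^{P/2}(-\kappa-w)_+dh=R .
\]
By the two quadratic bounds, for small $R$ the integrand is supported in $[-\delta,\delta]$, for every $g$. The map $g\mapsto(-\kappa-w)_+/R$ therefore sends the probability densities on $[-\delta,\delta]$ into themselves. It is continuous in $L^1$ and its image is uniformly Lipschitz. By Schauder's theorem it has a fixed point $g$.

Put $u=\sum_ng(\cdot-nP)$, $U=[0,\max g]$ and $\nu_s=(1-s)\nu_0+s\nu_1$. Choose $\psi\in C_c^\infty(0,2P)$ with $\sum_n\psi(\cdot+nP)=1$, and set
\[
c(t)=\psi(t)\sum_\xi\big(\nu_s\{\xi\}/P\big)^{1/2}e^{i\xi t}.
\]
Then $|\widehat c(\xi)|^2=P\nu_s\{\xi\}$ on $\frac{2\pi}P\mathbb Z$. By Poisson summation, the periodization of $\phi_r$ is $(1-s)\phi_0+s\phi_1$, so $\phi_r*u=w$. Thus $Ru=(-\kappa-w)_+$ on $\R$, which implies \eqref{VI}. Since $w$ is nonconstant, so is $c*u$.

\emph{Case (C).} By the Boas--Kac theorem, a real continuous positive definite function with compact support equals $c*\check c$ for some real, compactly supported $c\in L^2$. (See \cite{EGR}. One may take the outer factor, which is real because $\widehat r$ is even.) Here $c$ is smooth, because $|\widehat c|^2=\widehat r$. After translation, $c$ is supported in some interval $(0,S)$.

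Write $\phi=\phi_r$ and $\kappa=-\phi(0)>0$. Choose $b,\delta_0>0$ such that
\[
\phi'\ge b\ \text{ on }[-\delta_0,\delta_0],\qquad \phi\ge-\kappa+b\ \text{ on }[\delta_0/2,\infty).
\]
Put $\rho=\min(b,\kappa)/10$, and choose $0<\delta\le\delta_0/2$ with $|\phi+\kappa|\le\rho$ on $[-\delta,\delta]$. Fix a positive $R<\min(\kappa\delta/3,\,b\delta^2/12)$, and let $U=[0,3\kappa/R]$.

\emph{Claim.} Let $e\in C^1[0,\infty)$ satisfy $|e|,|e'|\le\rho$. There is a $U$-valued function $v$, supported in $[0,\delta]$ and with $\frac12\le\int v\le2$, such that $D=\kappa+e+\phi*v$ satisfies
\begin{equation}\label{pulse}
Rv=(-D)_+\ \text{ on }[0,\infty),\qquad D\ge\rho\ \text{ on }[\delta_0,\infty).
\end{equation}

To prove the claim, take a probability density $g$ on $[0,\delta]$. For $x\in[\frac12,2]$ put $G_x=(-\phi*g-(\kappa+e)/x)_+$ on $[0,\delta]$. Then $G_{1/2}=0$ and $G_2\ge\kappa/3$. Also $\int G_x$ is continuous in $x$, and strictly increasing once it is positive. So there is a unique $x$ with $\int G_x=R$, and it depends continuously on $g$. As in case (B), the map $g\mapsto G_x/R$ has a fixed point. The function $v=xg$ is $U$-valued and satisfies $Rv=(-D)_+$ on $[0,\delta]$.

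On $[0,\delta_0]$ we have $D'\ge b/2-\rho>b/3$. If $D(\delta)<0$, this would give $\int v\ge b\delta^2/(6R)>2$. Hence $D\ge0$ on $[\delta,\delta_0]$. For $t\ge\delta_0$,
\[
D(t)\ge D(\delta)+x(b-\rho)-2\rho\ge\rho .
\]
This proves the claim.

Let $\chi_0=0$, and let $\chi_1,\chi_2,\dots$ be independent Bernoulli variables with mean $\pi_0=\rho/(2\|\phi\|_\infty)<1$. The public signal reveals $\chi_j$ at time $jP$. Recursively, let $v_j$ be the function given by the claim for
\[
e_j(t)=\sum_{0\le i<j}\chi_i\,(\phi*v_i)(t+(j-i)P).
\]
By \eqref{tail}, we have $|e_j|,|e_j'|\le C\int_{P-S-\delta}^\infty|k|\le\rho$ once $P>2S+2\delta_0$ is large enough. Each $v_j$ is a function of $\chi_0,\dots,\chi_{j-1}$. Put $u=\sum_j\chi_jv_j(\cdot-jP)$. Since $\phi$ vanishes on $(-\infty,-S]$, for $0\le t<P$ we have
\[
\kappa+\E[w(jP+t)\mid\mathcal G_{jP+t}]=\kappa+e_j(t)+\chi_j\,\phi*v_j(t)+\pi_0\,\phi*v_{j+1}(t-P).
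\]
The last term vanishes for $t\le\delta_0$, and it is always at most $\rho$ in absolute value. If $\chi_j=1$, then \eqref{VI} follows from \eqref{pulse}. If $\chi_j=0$, the right side is at least $\kappa-2\rho>0$ and $u=0$, so \eqref{VI} holds again.

On $[jP,(j+1)P)$ we have $c*u=\chi_j(c*v_j)(\cdot-jP)$. The integral of the variance over this interval is therefore at least $\pi_0(1-\pi_0)\E\|c*v_j\|_2^2$. This is bounded away from zero, because
\[
\kappa/3\le|\phi*v_j(0)|\le(\lambda+\|k\|_1)\|c\|_2\|c*v_j\|_2 .\qedhere
\]
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{T2}
Assume (K), $\beta\ge0$, $0<\alpha+\beta<\lambda_\star$ and $\alpha+\beta+\int k\ge0$. There is a population of the form
\begin{equation}\label{lq}
y(t)=\int_0^tc(t-s)u(s)ds,\qquad L=\frac\beta2y^2+\frac R2u^2+\kappa u,\qquad u\in U,
\end{equation}
with $c\in C_c^\infty(0,\infty)$, $R>0$ and $U$ a compact interval, which satisfies (H1)--(H3) and has the following property. For a suitable public signal there is a control $u$ of class $\star$, independent of $N$ and $T$, such that $(u,\dots,u)$ is a $C(\Lambda_T+T/N)$-Nash equilibrium of class $\star$ for all $N$ and $T\ge1$, and
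\[
\liminf_{T\to\infty}\ \inf_{\bar m\in\R}\ \frac1T\,\E\int_0^T|y^N(t)-\bar m|^2dt>0 .
\]
Here $y^N$ does not depend on $N$, so \eqref{turn} fails. For $\star=\dd$, the control is deterministic and periodic.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{L4}. Assumptions (H1)--(H3) follow from Lemma \ref{L5}(a) below. If all players use $u$ from time $0$, then $y^N=m:=c*(u1_{[0,\infty)})$. This agrees with $c*u$ after a fixed time, which gives the lower bound.

For $p=\alpha m+k*m$, the functional $I_p$ is convex in the control. Its gradient at $u$ is $Ru+\kappa+w_T$, where
\[
w_T(t)=\int_t^Tc(s-t)(\lambda m+k*m)(s)ds .
\]
The function $w$ is given by the same formula, with $\infty$ in place of $T$ and $c*u$ in place of $m$. Since $c$ has compact support and $u$ is bounded, $\int_0^T|w_T-w|dt\le C\Lambda_T$. For every control $v$ of class $\star$, therefore,
\[
I_p(v)-I_p(u)\ge\E\int_0^T(Ru+\kappa+w)(v-u)dt-C\Lambda_T\ge-C\Lambda_T .
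\]
The last step uses \eqref{VI} and the independence of the private data from the signal. The first inequality in \eqref{red} completes the proof.
\end{proof}

\begin{remark}\label{R1}
Suppose that $\lambda+\int k<0$. Take $\int c=1$, $U=[-1,1]$, $\kappa=0$ and $0<R<-H(0)$. Then both $u\equiv1$ and $u\equiv-1$ satisfy \eqref{VI}, and the same proof shows that \eqref{turn} fails. So for $0<\lambda\ne\lambda_\star$, the estimate \eqref{turn} holds for all populations satisfying (H1)--(H3) if and only if $\lambda>\lambda_\star$.
\end{remark}

\begin{remark}
Condition \eqref{VI} is exact, and the error $\Lambda_T$ comes only from the two ends of the horizon. No external signal is needed if controls may use all the Brownian motions, as in \cite{HLW}. In case (C), read $\chi_j$ off the increment of $W_1$ over $[jP-P/N,\,jP]$. Then \eqref{VI} holds for the full filtration outside a set of times of measure $O(T/N)$, so the error keeps the same order.
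\end{remark}

\section{Some special cases}

\subsection{Volterra systems and diffusions}

\begin{lemma}\label{L5}
Let $y=g(z)$ and $L=F(z,u)$, with $g,F$ Borel and $U$ compact.
\begin{itemize}
\item[(a)] For \eqref{volt}, suppose that $\varphi$ and $\omega(t)=\int_t^\infty|c|+(\int_t^\infty\sigma^2)^{1/2}$ are bounded and integrable, that $F(0,\cdot)$ is bounded, and that
\[
|g(z)-g(z')|+|F(z,u)-F(z',u)|\le C(1+|z|+|z'|)|z-z'| .
\]
Then (H1) and (H2) hold. If moreover $U$ is an interval, $g(z)=z$ and $F-\frac\beta2z^2$ is convex, then (H3) holds with this $\beta$.
\item[(b)] For \eqref{torus}, (H1) and (H2) hold whenever $g$ and $F$ are bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The state is the sum of a bounded process and a Gaussian process of bounded variance. This gives (H1).

For (H2), use $\zeta$ to simulate a uniform variable $\zeta'$ and an independent Brownian path $W'$ on $[0,h]$. Continue $W'$ with the increments of $W$ after time $s$. Let $v'$ and $z'$ be the control and state that the rule $v$ produces from $(\zeta',W')$, and play $w(t)=v'(t-s+h)$ for $t\ge s$. This control is adapted. In class $\sg$ it is adapted when $h=0$. The states $z(t)$ and $z'(t-s+h)$ have received the same inputs during the last $t-s$ units of time. Hence, for each $\omega_0$,
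\[
\|z(t)-z'(t-s+h)\|_{L^2}\le|\varphi(t)|+|\varphi(t-s+h)|+C\omega(t-s),
\]
and (H2) follows by the Cauchy--Schwarz inequality. For (H3), take $w=(1-\theta)u+\theta v$ and use Jensen's inequality.

(b) Use the same construction with one change. After time $s$, reverse the sign of the increments of each coordinate of $W$ until that coordinate of $z(t)$ meets that of $z'(t-s+h)$. By L\'evy's characterization, $W'$ is still a Brownian motion. The two states have equal drifts, so before meeting each coordinate of their difference is twice a Brownian motion on the circle. The expected time until all coordinates have met is bounded, and afterwards the states agree.
\end{proof}

\subsection{The tracking game of Huang, Li and Wang}

Consider the game of \cite{HLW} with convolution kernels. As there, a term $b*x_i$ can be removed by its resolvent, which leaves
\[
x_i=\varphi+f*x^N+c*u_i+\int_0^\cdot\sigma(\cdot-s)dW_i(s),\qquad
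\mathcal J_i=\E\int_0^T\big[(x_i-\gamma x^N-\eta)^2+\ell(u_i)\big]dt .
\]
We take $\varphi,c,\sigma$ as in Lemma \ref{L5}(a). Unlike \cite{HLW}, we restrict the controls to a compact interval, on which $\ell$ is any continuous convex function. Let $q=f+f*q$ be the resolvent of $f$, and define $\Lambda_T$ from $q$.

\begin{theorem}\label{T3}
Suppose that $\gamma<1$, that $f\in L^1$, and that $q$ satisfies (K). If $\lambda_\star(q)<1$, then \eqref{turn} holds with $x^N$ in place of $y^N$, for all data as above. If $\lambda_\star(q)>1$, it fails for some smooth compactly supported $c$, some interval and some quadratic $\ell$, with $\varphi=\sigma=0$ and $\eta=0$.
\end{theorem}

\begin{proof}
Define $z_i$ by \eqref{volt}. Then $x_i=z_i+q*z^N$, and $x_i-\gamma x^N=z_i+\Theta$ with $\Theta=-\gamma z^N+(1-\gamma)q*z^N$. The running cost equals
\[
(z_i-\eta)^2+\ell(u_i)+2\Theta z_i+(\Theta^2-2\eta\Theta).
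\]
A unilateral deviation changes the expected integral of the last bracket by $O(T/N)$. Up to this error, the game is \eqref{cost} with $y_i=z_i$, $\alpha=-2\gamma$, $\beta=2$ and $k=2(1-\gamma)q$. Now $\alpha+\beta=2(1-\gamma)$ and $\lambda_\star(k)=2(1-\gamma)\lambda_\star(q)$.

The Laplace transforms satisfy $(1+\widetilde q)(1-\widetilde f)=1$ on $[0,\infty)$ and vanish at infinity. Hence $1+\int q>0$. Apply Theorems \ref{T1} and \ref{T2}, and pass between the two averages by $x^N=z^N+q*z^N$ and $z^N=x^N-f*x^N$.
\end{proof}

The condition involves only the interaction kernel $f$. It does not involve the horizon, the control cost, the kernels $c$ and $\sigma$, or the value of $\gamma<1$.

\subsection{SDEs with delay in the interaction}

Keep the cost and the control constraint of Section 4.2, with $\gamma<1$. Let
\[
dx_i(t)=\big[-ax_i(t)-Gx^N(t-h)+u_i(t)\big]dt+\sigma_0\,dW_i(t),
\]
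where $a,G,h>0$ and the players share a bounded deterministic initial path.

\begin{theorem}\label{T4}
If $Gh<\pi/2$, then \eqref{turn} holds for $x^N$ in both classes, with $\Lambda_T$ bounded.
\end{theorem}

\begin{proof}
Rescale time so that $h=1$. Then $c(t)=e^{-at}$ and $f(t)=-Ge^{-a(t-1)}1_{t\ge1}$. A zero of $z+a+Ge^{-z}$ with $\re z\ge0$ would have $|\im z|\le G<\pi/2$, and there the real part of this function is positive. So there is no such zero, and only finitely many zeros lie in any right half-plane. By the weighted Paley--Wiener theorem \cite{GLS}, $e^{\delta t}q$ is integrable for some $\delta>0$. Also $\widehat q=O(1/|\xi|)$, so (K) holds.

We use the Popov multiplier $\Psi=1-i\vartheta\xi\in\mathcal L_\sg$, with $\vartheta=4/\pi^2$. Since $1+\widehat q=1/(1-\widehat f)$, the sign of $\re[\Psi(1+\widehat q)]$ is that of $1+GX$, where $X=\re\frac{(1+i\vartheta\xi)e^{-i\xi}}{a+i\xi}$. We show that $X\ge-2/\pi$. For $\xi\ge0$ this is equivalent to
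\[
\xi^2D+aE+\tfrac2\pi a^2\ge0,\qquad D=\frac2\pi+\vartheta\cos\xi-\frac{\sin\xi}\xi,\quad E=\cos\xi+\vartheta\xi\sin\xi .
\]
It suffices to check that $D\ge0$, and that $E^2\le\frac8\pi\xi^2D$ wherever $E<0$.

For $\xi\ge\pi$ we have $D\ge\frac2\pi-(\vartheta^2+\pi^{-2})^{1/2}>0.12$ and $E^2<0.27\xi^2$, which is enough. On $(0,\pi)$ we have $D'=\sin\xi\,[(1-\xi\cot\xi)\xi^{-2}-\vartheta]$. The bracket increases and vanishes at $\pi/2$. So $D\ge D(\pi/2)=0$, and $D$ increases on $[\pi/2,\pi]$. On $[0,2\pi/3]$ we have $E\ge0$. On $[2\pi/3,5\pi/6]$ we have $E\ge-0.45$ and $\frac8\pi\xi^2D\ge0.22$. On $[5\pi/6,\pi]$ we have $E\ge-1$ and $\frac8\pi\xi^2D\ge1.6$.

Thus $\re[\Psi(1+\widehat q)]>0$. By Lemma \ref{L1} there is no certificate at level $1$, so $\lambda_\sg(q)<1$. Theorem \ref{T3} applies.
\end{proof}

\begin{remark}
For small $a$, the monotonicity condition $\re(1+\widehat q)\ge0$ fails as soon as $Gh>1$. The constant $\pi/2$ cannot be improved uniformly in $a$, since for $Gh>\pi/2$ and small $a$ even the uncontrolled average is unstable \cite{Ha}.
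\end{remark}

\subsection{Sunspots without cycles}

\begin{theorem}\label{T5}
If $k$ satisfies (K) and is nonnegative and nonincreasing, then $\lambda_\dd=0$. For $k(t)=te^{-t}$,
\[
0=\lambda_\dd<\tfrac1{17}\le\lambda_\sg<\tfrac18=\lambda_{\rm m}.
\]
\end{theorem}

\begin{proof}
In the first case $i\xi\widehat k(\xi)=\int(1-e^{-i\xi t})(-dk(t))$. So $\re[i\xi\widehat k]\ge0$, with equality only where $\xi=0$ or $\widehat k=0$. The same is true for $\widehat k=(1+i\xi)^{-2}$. Given $\lambda>0$, the function $\re[i\xi\widehat k]$ is therefore positive on the compact set $\{\re H_\lambda\le0\}$. Hence $\Psi=1+i\vartheta\xi$ satisfies the condition in \eqref{thr} for large $\vartheta$, and $\lambda_\dd=0$ in both cases.

For $k=te^{-t}$, let $r=(1-\partial_h^2)^2e^{-h^2}$, so that $\widehat r\ge0$. Then $k*r=(1-\partial_h)^2e^{-h^2}$, and
\[
\tfrac1{17}r(h)+k*r(h)=\Big(4h+\tfrac{12}{17}h^2+\tfrac{16}{17}h^4\Big)e^{-h^2}.
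\]
This vanishes at $0$ and is nonnegative for $h\ge0$. So $\widehat r\,d\xi$ is a certificate of class $\sg$ at level $1/17$, and $\lambda_\sg\ge1/17$.

Finally, $\re H_{1/8}=(\xi^2-3)^2/(8(1+\xi^2)^2)$, so $\lambda_{\rm m}=1/8$. A certificate at this level would be carried by $\pm\sqrt3$. Its function $\phi$ would be a nonzero multiple of $\sin(\sqrt3h)$, which takes negative values for $h>0$. So there is none, and $\lambda_\sg<1/8$ by Lemma \ref{L1}.
\end{proof}

Thus, for $k=te^{-t}$ and $0<\lambda<1/17$, the decentralized equilibria of every population satisfying (H1)--(H3) obey the turnpike estimate. Yet some population of the form \eqref{lq} fluctuates forever once its players can watch a sequence of coin tosses.

\section{Concluding remark}

For a scalar linear Volterra interaction, two numbers computed from the kernel decide whether all time-invariant populations with fading memory settle down. One applies to decentralized play and the other to play with a public signal. Several questions remain open. We have not decided the critical case $\lambda=\lambda_\star$. The estimate \eqref{turn} is in mean square, and we do not prove an exponential rate for exact equilibria. Closed-loop strategies, discounting and vector-valued outputs are not treated.

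\begin{thebibliography}{99}\small
\bibitem{ANV} E. Abi Jaber, E. Neuman and M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.
\bibitem{AG} C. Azariadis and R. Guesnerie, Sunspots and cycles, \emph{Rev. Econom. Stud.} 53 (1986).
\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long time average of mean field games with a nonlocal coupling, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus and K. Eichinger, The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions, arXiv:2409.09193.
\bibitem{CP} M. Cirant and A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.
\bibitem{CZ} A. Cohen and A. Zitridis, Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity, arXiv:2611.31906.
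\bibitem{EGR} W. Ehm, T. Gneiting and D. Richards, Convolution roots of radial positive definite functions with compact support, \emph{Trans. Amer. Math. Soc.} 356 (2004).
\bibitem{FMP} N. Fontana, M. Martini and H. Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622.
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{Ha} N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, \emph{J. London Math. Soc.} 25 (1950).
\bibitem{Ho} F. H\"ofer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639.
\bibitem{HLW} J. Huang, X. Li and T. Wang, Mean field linear-quadratic-Gaussian (LQG) games for stochastic integral systems, arXiv preprint, August 2013.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
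\bibitem{Kh} A. Kharitenko, Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails, arXiv:2607.23599.
\bibitem{KhS} A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.
\bibitem{KS} S. Z. Khong and L. Su, On the necessity and sufficiency of the Zames--Falb multipliers for bounded operators, arXiv:2009.13571.
\bibitem{La} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, arXiv:1808.02745.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{Ma} M. Masoero, On the long time convergence of potential MFG, arXiv:1807.10710.
\bibitem{OS} R. O'Shea, An improved frequency time domain stability criterion for autonomous continuous systems, \emph{IEEE Trans. Automat. Control} 12 (1967).
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.
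\bibitem{SC} P. Seiler and J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, arXiv:2009.02468.
\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968).
\bibitem{ZCH} J. Zhang, J. Carrasco and W. P. Heath, Duality bounds for discrete-time Zames--Falb multipliers, arXiv:2008.11975.
\end{thebibliography}

\end{document}
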